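\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}

\title{On the limits of spherical Monte Carlo simulation for multivariate normal probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A spherical Monte Carlo method estimates a normal probability from exact radial integrals along $N$ directions in $\R^d$. This paper asks how much variance the best such method can remove when the region is convex. Let $k$ be the least positive integer with $\binom{k+d-1}{k}\ge N$. For linear rules, with arbitrary random directions and real weights, the minimax mean squared error over polyhedra with $m$ faces is of order $N^{-1}\min\{1,\sqrt{(\log m)/k},\sqrt d/k\}$. This holds with absolute constants for all $N$, all $d\ge3$ and $2\le m\le\infty$, and a randomly rotated equal-weight rule attains it. Over convex regions, crude Monte Carlo is asymptotically minimax among linear rules while $\log N=o(\sqrt d\log d)$. No adaptive or nonlinear method halves its worst-case mean squared error while $\log N=o(\sqrt d)$. When $N$ is the kissing number, the best gain per direction is of order $\sqrt d$ for linear rules and of order $d$ for general methods.
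\end{abstract}

\begin{keyword}
spherical simulation \sep variance reduction \sep minimax error \sep convex region \sep kissing number
\end{keyword}
\end{frontmatter}

\section{Introduction}

Probit likelihoods, credit portfolio models and multiple comparison procedures all require normal probabilities in many dimensions. The regions involved are orthants, rectangles and ellipsoids, and all of these are convex; see \citet{GB}. After standardization, the quantity to be computed is
\begin{equation}\label{prob}
p_A=\gamma(A)=(2\pi)^{-d/2}\int_A e^{-|x|^2/2}\,dx,\qquad A\subset\R^d .
\end{equation}
Crude Monte Carlo with $N$ draws has worst-case variance $1/(4N)$ in every dimension, and is the benchmark for other methods.

Spherical methods integrate along rays from the origin and average over directions, cf.\ \citet{Deak} and \citet{MG}. \citet{TKF} asked which set of directions should be used. They bounded the variance of a randomly rotated set and were led by that bound to kissing configurations. Their experiments in dimensions 16 and 24 give variance ratios of about $4\times10^4$ and $1.5\times10^6$, but only $9.4$ and $7.8$ after division by the number of directions. This raises the question studied here: how large can the gain per direction be, and how many directions does it take to obtain one?

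Existing answers mostly fix the dimension. Optimal rates for smooth integrands go back to \citet{Bakh}; see \citet{BSSW} for the sphere. For the volume of a convex body, \citet{CAG} found the optimal exponent of randomized methods, with constants that may be exponential in $d$. Such constants hide any gain that is polynomial in $d$. In high dimension, \citet{KOS} approximated convex sets by polynomials, using the surface area bounds of \citet{Ball} and \citet{Naz}. This gives control variates, but does not show what is optimal. The lower bounds of \citet{KOS}, \citet{GR} and \citet{CDNSW} concern learning or testing a set, rather than estimating its probability.

This paper gives bounds that are uniform in $N$ and $d$. The study has two parts. First, we consider linear rules, which include every weighted or randomly rotated set of directions. We find their minimax error up to an absolute constant for every budget, dimension and number of faces. Below an explicit threshold we also find the constant, and it is that of crude Monte Carlo.

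Next, we allow the directions to be chosen adaptively and the data to be processed in any way. We prove a lower bound for all such methods. We also construct an unbiased estimator whose gain, for $N\le3^d$, is at least of the order of the square of the best linear gain. The two bounds match when $\log N=O(\sqrt d)$ and when $\log N$ is proportional to $d$. In between they differ by at most a factor of order $\log^2 d$, which we have not removed.

The results are stated in \S\ref{sec:main}. \S\ref{sec:impl} describes the estimators and draws the consequences for kissing configurations and for high dimensions. \S\ref{sec:concl} concludes. All proofs are in the appendices.

\section{The optimal spherical Monte Carlo methods}\label{sec:main}

We set up the problem in \S\ref{sub:pf}, treat linear rules in \S\ref{sub:lin}, and treat general methods in \S\ref{sub:gen}.

\subsection{Problem formulation}\label{sub:pf}

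Throughout, $d\ge3$ and $N\ge1$. The letters $c$ and $C$ denote positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$. Let $\sigma$ be the uniform probability on $S^{d-1}$ and let $R\sim\chi(d)$. The radial integral of a region $A$ is
\[
f_A(u)=P\{Ru\in A\},\qquad\text{so that}\qquad p_A=\int f_A\,d\sigma .
\]
For $m\ge2$, let $\mathcal P_m$ be the class of intersections of at most $m$ closed half-spaces. Let $\mathcal P_\infty$ be the class of all closed convex sets.

A \emph{linear rule} is an estimator
\begin{equation}\label{rule}
\hat p=\sum_{i=1}^N w_if_A(u_i),
\end{equation}
where the directions $u_i$ and the real weights $w_i$ have any joint law that does not depend on $A$. The rule may be biased. The estimator of \citet{TKF},
\[
\hat p^V_*=\frac1{|V|}\sum_{v\in V}f_A(Tv),
\]
with $T$ a uniformly distributed orthogonal matrix, is an example. Put
\[
L_m(N,d)=\inf_{\text{linear rules}}\ \sup_{A\in\mathcal P_m}E(\hat p-p_A)^2 .
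\]

A \emph{general method} chooses $u_1,\dots,u_N$ one after another, using random numbers and all previous answers. For each $u_i$ it is told the interval $\{s\ge0:su_i\in A\}$, and at the end it returns any function of what it has seen. Put
\[
M(N,d)=\inf_{\text{general methods}}\ \sup_{A\in\mathcal P_\infty}E(\hat p-p_A)^2 .
\]
One ray answers the membership question for all of its points. Hence methods that evaluate the indicator of $A$ at $N$ points, such as antithetic, stratified or importance sampling, are included. Methods that read the inequalities defining $A$ are not.

The \emph{gain} of a method is $1/(4N)$ divided by its worst-case mean squared error. It is a worst-case version of the variance ratio per direction.

The budget enters through
\[
B_j=\binom{j+d-1}{j},\qquad k=k(N,d)=\min\{j\ge1:B_j\ge N\}.
\]
Thus $k$ is roughly the degree at which the polynomials on the sphere start to outnumber the directions. Standard bounds for binomial coefficients give
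\begin{equation}\label{ksize}
k\asymp1+\frac{\log N}{\log(2+d/\log 2N)}\quad(N\le3^d),\qquad k\asymp dN^{1/(d-1)}\quad(N\ge3^d).
\end{equation}

\subsection{Variance reduction by linear rules}\label{sub:lin}

The first result determines the order of the best linear rule.

\begin{theorem}\label{thm:lin}
For all $d\ge3$, $N\ge1$ and $2\le m\le\infty$,
\[
L_m(N,d)\asymp\frac1N\min\Big\{1,\ \sqrt{\frac{\log m}{k}},\ \frac{\sqrt d}{k}\Big\}.
\]
The upper bound is attained, for all $m$ at once, by the unbiased estimator $\hat p^V_*$ with a random $N$-point set $V$ whose law depends only on $N$ and $d$.
\end{theorem}

The proof is in \ref{app:lin}. Its main geometric input is that $f_A$ has squared norm $O(\sqrt d/j)$ in degrees $j$ and above, for every convex $A$. The corresponding bound for the indicator of $A$ is $O(d^{1/4}/\sqrt j)$, by \citet{Ball} and \citet{KOS}. So exact radial integration squares the bound.

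The regions used in the lower bound have the form $\{x:a\le\Gamma x\le b\}$, with $\Gamma$ nonsingular and infinite limits allowed. Hence the theorem, with $m=2d$, also gives the minimax error for the usual rectangle probabilities with an arbitrary covariance matrix.

When the first term of the minimum dominates, the constant can be found as well.

\begin{theorem}\label{thm:const}
If $N\to\infty$ and $k=o(\min\{\log m,\sqrt d\})$, then $4N\,L_m(N,d)\to1$.
\end{theorem}

The proof is in \ref{app:const}. With $m=2d$ it again uses only rectangles.

\subsection{Variance reduction by general methods}\label{sub:gen}

A general method could learn the region and then aim its rays. The next theorem limits what this can achieve.

\begin{theorem}\label{thm:low}
Let $\Lambda=(d-1)\big((10N)^{2/(d-1)}-1\big)$. For all $d\ge3$ and $N\ge1$,
\[
M(N,d)\ge\frac cN\min\Big\{1,\frac d{\Lambda^2}\Big\}.
\]
If $N\to\infty$ and $\log N=o(\sqrt d)$, then $\liminf N\,M(N,d)\ge e^{-2}$.
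\end{theorem}

The proof is in \ref{app:low}. In the second statement the gain is at most $e^2/4+o(1)$, and $e^2/4<1.85$. For $N\le3^d$ we have $\Lambda\asymp\log2N$. For $N\ge3^d$ the bound is $c\,d^{-1}N^{-1-4/(d-1)}$. This exponent is the one found by \citet{CAG} for volume in fixed dimension.

Above the threshold, a nonlinear estimator does better than every linear rule, even without adaptive directions.

\begin{theorem}\label{thm:up}
For $N\le3^d$ there is an unbiased estimator, based on the values of $f_A$ at $N$ independent uniform directions, whose variance is at most
\[
\frac CN\min\Big\{1,\frac d{k^2}\Big\}
\]
for every closed convex $A$.
\end{theorem}

The proof is in \ref{app:up}.

\section{Implementation and consequences}\label{sec:impl}

We first give the two estimators, and then return to the questions of \citet{TKF}.

\subsection{Algorithms and their cost}\label{sub:alg}

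The set $V$ of Theorem \ref{thm:lin} is obtained by repeated halving. This technique is due to earlier work: see \citet{DM} and \citet{BJ}, and \citet{HSSZ} for the device of appending coordinate vectors. It rests on the Gram--Schmidt walk of \citet{BDGL}. Given vectors $v_i$ of length at most one, the walk produces random signs $\eps_i$ such that
\begin{equation}\label{gsw}
E\Big\langle y,\sum_i\eps_iv_i\Big\rangle^2\le40|y|^2\qquad\text{for every }y .
\end{equation}

If $k=1$, take independent uniform directions. Otherwise let $Y_{j,1},\dots,Y_{j,h_j}$ be an orthonormal basis of the spherical harmonics of degree $j$, and put
\[
H=\sum_{j=1}^{k-1}j^{-3/2}h_j,\qquad \Phi(u)=H^{-1/2}\big(j^{-3/4}Y_{j,l}(u)\big)_{1\le j<k,\ l\le h_j}.
\]
The addition theorem gives $|\Phi(u)|=1$. The construction is as follows.
\begin{enumerate}
\item Draw $2^JN$ independent uniform directions, where $k\le2^J<2k$.
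\item Given $u_1,\dots,u_{2n}$, form $v_i=5^{-1/2}\big(e_i,\Phi(u_{2i-1})-\Phi(u_{2i})\big)$, where $e_1,\dots,e_n$ is the standard basis of $\R^n$.
\item Draw signs satisfying \eqref{gsw} and multiply them all by one independent fair sign. Keep $u_{2i-1}$ if $\eps_i=1$, and keep $u_{2i}$ otherwise.
\item Repeat steps 2 and 3 until $N$ directions remain.
\end{enumerate}
This takes a number of operations polynomial in $N$ and $d$, and does not involve $A$.

The estimator of Theorem \ref{thm:up} is a fitted control variate. It uses a finite family $\mathcal N$ of polyhedra, constructed in \ref{app:up}. Let $N_1=\lfloor N/2\rfloor$ and draw independent uniform directions $u_1,\dots,u_N$.
\begin{enumerate}
\item Choose $\hat A\in\mathcal N$ to minimize $\sum_{i\le N_1}(f_A(u_i)-f_{\hat A}(u_i))^2$.
\item Return $p_{\hat A}+(N-N_1)^{-1}\sum_{i>N_1}(f_A(u_i)-f_{\hat A}(u_i))$.
\end{enumerate}
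Only rays through $A$ are counted as cost. The search over $\mathcal N$ is not practical; its role is to show what the rays contain.

\subsection{Budgets as large as the kissing number}

The kissing number in dimension $d$ lies between $2^{d/5}$ and $3^d$, by the usual covering and volume arguments. In this range $k\asymp\Lambda\asymp d$, so the preceding bounds match.

\begin{corollary}
If $2^{d/5}\le N\le3^d$, then for every $m\ge2$,
\[
L_m(N,d)\asymp\frac1{N\sqrt d},\qquad M(N,d)\asymp\frac1{Nd}.
\]
\end{corollary}

Thus a maximal kissing configuration, however it is weighted or randomized, has gain $O(\sqrt d)$. The same number of independent directions, processed nonlinearly, has gain of order $d$, and no method does better.

The condition that points be at distance at least one does not by itself produce a gain. Take $N=\lfloor1.07^d\rfloor$. Two independent directions are at distance less than one with probability at most $(3/4)^{(d-1)/2}$. Hence, with probability tending to one, all points in step 1 of the halving construction are at distance at least one from each other. The halved set has gain of order $\sqrt d$. An independent sample satisfies the same separation, but its variance on a half-space through the origin is exactly $1/(4N)$.

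\subsection{High-dimensional cases}

Let $d,N\to\infty$. Theorems \ref{thm:lin} and \ref{thm:const} locate the budget at which linear rules start to help. For convex regions, the best gain tends to one if $\log N=o(\sqrt d\log d)$, and tends to infinity exactly when $\log N/(\sqrt d\log d)\to\infty$. For rectangles the same statements hold with $\log^2d$ in place of $\sqrt d\log d$.

In particular, the lattices $\mathbb Z^d$, $A_d$ and $D_d$, which supply $O(d^2)$ directions, give no worst-case gain in the limit, even on rectangles. Table \ref{tab} collects the regimes.

\begin{table}[ht]
\caption{Order of the best gain as $d,N\to\infty$ with $N\le3^d$. Constants may depend on the exponent $a$.}\label{tab}
\centering\footnotesize
\begin{tabular}{llll}\toprule
Budget & Linear, rectangles & Linear, convex & General, convex\\\midrule
$N=d^{O(1)}$ & $1+o(1)$ & $1+o(1)$ & $1$ to $e^2/4+o(1)$\\
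$\log N=d^a$, $0<a\le\frac12$ & $d^{a/2}/\log d$ & $1+o(1)$ & $1$\\
$\log N=d^a$, $\frac12<a<1$ & $d^{a/2}/\log d$ & $d^{a-1/2}/\log d$ & $d^{2a-1}/\log^2d$ to $d^{2a-1}$\\
$\log N\asymp d$ & $\sqrt d$ & $\sqrt d$ & $d$\\\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

For linear rules, the choice of directions is now settled up to an absolute constant in the worst case. Polynomial budgets give no gain in high dimension, and budgets as large as the kissing number give a gain of order $\sqrt d$. Nonlinear processing raises the latter to order $d$. These statements do not exclude large gains on particular regions.

Several questions are left open. For $\sqrt d\ll\log N\ll d$, our bounds on $M(N,d)$ differ by at most a factor of order $\log^2(2+d/\log N)$. For $N>3^d$ we do not prove an upper bound matching Theorem \ref{thm:low}. Below the threshold, the constant for general methods is only placed between $e^{-2}$ and $1/4$. Finally, we do not know whether maximal kissing configurations themselves attain the gain $\sqrt d$.

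\appendix

\section{Two elementary estimates}

Let $\kappa$ be the density of $\log R$ and let $s_0=\frac12\log d$. Direct calculation and Stirling's formula give
\begin{equation}\label{kappa}
\kappa(s_0+x)=\kappa(s_0)\,e^{-\frac d2(e^{2x}-1-2x)},\qquad c\sqrt d\le\kappa(s_0)\le\sqrt d .
\end{equation}
So $\kappa$ is unimodal, it is of order $\sqrt d$ within $1/\sqrt d$ of $s_0$, and $\sqrt d(\log R-s_0)$ is tight. Since $ER^{-2}=1/(d-2)$ and $ER^{-1}\ge d^{-1/2}$, we also have $E(\sqrt d/R-1)^2\le2/(d-2)$.

Next, there is an absolute integer $C_0$ such that, for $j\ge1$,
\begin{equation}\label{square}
B_n\ge4B_j^2\qquad\text{whenever }n\ge C_0\,j\max\{1,j/d\}.
\end{equation}
To see this, use $(a/b)^b\le\binom ab\le(ea/b)^b$. For $j\ge d$, the choice $b=d-1$ gives \eqref{square} directly. For $j\le d$, use the consequence
\[
\log B_j\asymp\min\{j,d\}\,\log\Big(2+\frac{\max\{j,d\}}{\min\{j,d\}}\Big).
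\]
Replacing $j$ by $C_0j$ multiplies the right side by a factor that tends to infinity with $C_0$, uniformly in $j\le d$.

\section{Proof of Theorem \ref{thm:lin}}\label{app:lin}

Put $\beta_j=\min\{1,\sqrt{(\log m)/j},\sqrt d/j\}$. Write $f_A=\sum_jf_j$ in spherical harmonics, and let $\tau_j=\sum_{i\ge j}\|f_i\|_2^2$.

\begin{lemma}\label{lem:tail}
If $A\in\mathcal P_m$, then $\tau_j\le C\beta_j$ for all $j\ge1$.
\end{lemma}

\begin{proof}
Clearly $\tau_j\le1$. For finite $m$, \citet{KOS}, using a bound of Nazarov, show that there is a polynomial $q$ of degree less than $j$ with $\|I_A-q\|^2_{L^2(\gamma)}\le C\sqrt{(\log m)/j}$. The function $u\mapsto Eq(Ru)$ is a polynomial of degree less than $j$, so Jensen's inequality gives the same bound for $\tau_j$.

For the bound $\sqrt d/j$, we first work in a plane. Let $D\subset\R^2$ be closed and convex, and let $f(\phi)=P\{Re^{i\phi}\in D\}$, where $R$ is still $\chi(d)$. We claim that for $0\le\theta\le\pi$,
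\begin{equation}\label{planar}
\int_0^{2\pi}\big(f(\phi+\theta)-f(\phi)\big)^2d\phi\le C(\sqrt d\,\theta^2+\theta).
\end{equation}

Suppose first that $D$ is bounded and smooth, with $0$ in its interior. Let $\rho$ be its radial function and $\alpha=\arctan(\rho'/\rho)$. The outer normal has angle $\phi-\alpha$, which is nondecreasing, so $\alpha'\le1$. Also $f'=\kappa(\log\rho)\tan\alpha$ has the sign of $\alpha$. Integration by parts gives
\[
\int|\alpha f'|=\int\alpha f'=\int(1-f)\alpha'\le2\pi .
\]
Write $f'=a+b$, where $a$ is the part supported on $\{|\alpha|\le\pi/4\}$. There $|f'|\le(4/\pi)\sqrt d\,|\alpha|$. Hence $\int a^2\le8\sqrt d$ and $\int|b|\le8$. Since $0\le f\le1$,
\[
|f(\phi+\theta)-f(\phi)|\le\int_\phi^{\phi+\theta}|a|+\min\Big\{1,\int_\phi^{\phi+\theta}|b|\Big\}.
\]
Squaring and integrating proves \eqref{planar}. By truncation and approximation from outside, it holds for every $D$ containing $0$.

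If $0\notin D$, we may again assume that $D$ is compact. Then $f$ is the function belonging to $\operatorname{conv}(D\cup\{0\})$, minus a function $q$. Here $q(\phi)=P\{R<\rho_-(\phi)\}$ on the arc of rays that meet $D$, where $\rho_-$ is the distance at which the ray enters $D$, and $q=0$ elsewhere. The sublevel sets of $\rho_-$ are arcs, by convexity. So $q$ has total variation at most $4$, and its contribution to \eqref{planar} is at most $C\theta$. This proves the claim.

Now start the diffusion generated by the spherical Laplacian at a uniform point $U$. Let $U'$ be its position at time $s=1/(j(j+d-2))$, and let $\theta$ be the angle between $U$ and $U'$. Then
\[
E\big(f_A(U)-f_A(U')\big)^2\ge2(1-e^{-1})\tau_j ,
\]
and
\[
E\theta^2\le CE(1-\cos\theta)\le Cs(d-1)\le C\min\{1/j,\ d/j^2\}.
\]
The pair is rotation invariant. Conditioning on $\theta$ and on the plane of the pair, \eqref{planar} gives $\tau_j\le CE(\sqrt d\,\theta^2+\theta)\le C\sqrt d/j$.
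\end{proof}

\subsection*{The upper bound}

The case $k=1$ is trivial, so let $k\ge2$. We have $\sum_{i\le j}h_i=B_j+B_{j-1}\le2B_j$. The formula $B_j=\prod_{i=1}^{d-1}(1+j/i)$ and the inequality $B_{k-1}<N$ give
\[
B_j\le\frac{(j+1)(j+2)}{k(k+1)}B_{k-1}\le6(j/k)^2N\qquad(1\le j<k).
\]
Summing over dyadic ranges of $j$ yields $H\le CNk^{-3/2}$.

Write $f_A=p_A+\ip{b}{\Phi}+r$, where $\|r\|_2^2=\tau_k$. Since $j\beta_j$ is nondecreasing, Lemma \ref{lem:tail} and summation by parts give
\[
|b|^2=H\sum_{j=1}^{k-1}j^{3/2}\|f_j\|_2^2\le CH\sum_{j=1}^{k-1}j^{1/2}\tau_j\le CHk^{3/2}\beta_k\le CN\beta_k .
\]

In a halving step each point is kept with conditional probability $1/2$. So the average of any integrable function over the current points is a martingale, with mean equal to its integral. In the step from $2n$ points to $n$, the average of $f_A$ changes by
\[
\frac{\sqrt5}{2n}\Big\langle y,\sum_i\eps_iv_i\Big\rangle,\qquad y=\big((r(u_{2i-1})-r(u_{2i}))_{i\le n},\ b\big).
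\]
Here $E|y|^2\le4n\tau_k+|b|^2$. By \eqref{gsw}, the change has variance at most $C\beta_k(1/n+N/n^2)$. Sum this over $n=N,2N,\dots$ and add the initial variance, which is at most $1/(4kN)$. The total is at most $C\beta_k/N$. A final random rotation preserves this bound, because $\mathcal P_m$ is rotation invariant.

\subsection*{The lower bound}

Fix a rule \eqref{rule} with worst-case mean squared error $\mathcal E<1/4$; otherwise there is nothing to prove. Let $W=\sum_iw_i$. Taking $A=\R^d$ shows that $EW^2\ge(1-\sqrt{\mathcal E})^2$.

Let $Q\subset\R^\ell$ be a polyhedron with at most $m$ faces. Let $G$ be an $\ell\times d$ standard normal matrix, independent of the rule, and take $A=\{x:Gx/\sqrt d\in Q\}$. Then
\[
f_A(u)=\Psi(Gu),\qquad\Psi(z)=P\{Rz/\sqrt d\in Q\}.
\]
Let $c_j$ be the squared norm of the degree $j$ part of the Hermite expansion of $\Psi$. By Mehler's formula, $E_Gf_A(u)f_A(v)=\sum_jc_j\ip uv^j$. Therefore, with $\nu=\sum_iw_i\delta_{u_i}-\sigma$,
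\[
E_G(\hat p-p_A)^2=\sum_jc_j\iint\ip uv^j\,d\nu(u)\,d\nu(v),
\]
and every term is nonnegative.

For even $j$ we use the rank inequality of \citet{Vyb}. With $y_i=u_i^{\otimes j/2}$, the matrix $\sum_iw_iy_iy_i^\top$ has rank at most $N$ and trace $W$. Its squared Hilbert--Schmidt norm, which is $\sum_{i,l}w_iw_l\ip{u_i}{u_l}^j$, is thus at least $W^2/N$. Put
\[
\mu_j=\int\ip uv^j\,d\sigma(u)=\prod_{i=0}^{j/2-1}\frac{2i+1}{2i+d}.
\]
The double integral is then at least $W^2/N+\mu_j(1-2W)\ge W^2(1/N-\mu_j)$.

The numbers $\mu_j$ decrease. Comparison with $B_j=\prod_{i<j}(i+d)/(i+1)$, whose factors decrease, shows that $\mu_j\le B_j^{-1/2}$. So for every even $n$ with $\mu_n\le1/N$,
\begin{equation}\label{master}
\mathcal E\ge(1-\sqrt{\mathcal E})^2\Big(\frac1N-\mu_n\Big)\sum_{j\ge n,\ j\text{ even}}c_j .
\end{equation}
By \eqref{square}, there is an even $n\asymp k\max\{1,k/d\}$ with $\mu_n\le1/(2N)$. It remains to choose $Q$ so that the sum in \eqref{master} is at least $c\beta_k$. Let $c_0$ be a small absolute constant, fixed below.

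\emph{Case $k\ge c_0d$.} Take $Q=(-\infty,0]^2$. Then $\Psi=I_Q$ and
\[
\sum_jc_jt^j=\Big(\frac14+\frac{\arcsin t}{2\pi}\Big)^2 .
\]
The coefficient of $t^{2i}$ in $\arcsin^2t$ is $4^i/\big(2i^2\binom{2i}i\big)\asymp i^{-3/2}$. So the sum in \eqref{master} is at least $cn^{-1/2}\ge c\sqrt d/k$.

\emph{Case $k<c_0d$.} Now $n\asymp k$. Take $Q=[-r,r]^\ell$, where $r=r_\ell$ is chosen so that $Q$ has standard normal probability $1/2$. Then
\[
r\ge2/3,\qquad r^2\asymp\log2\ell,\qquad\ell e^{-r^2/2}\asymp r .
\]
Let $a_j$ be the squared norm of the degree $j$ Hermite part of $I_Q$, and let $F(t)=\sum_ja_jt^j$. Then $F(t)^{1/\ell}$ is the probability of $[-r,r]^2$ under a standard bivariate normal law with correlation $t$. The identity of \citet{Plack} gives
\begin{equation}\label{plackett}
F'(t)=\ell\,F(t)^{1-1/\ell}\ \frac{e^{-r^2/(1+t)}-e^{-r^2/(1-t)}}{\pi\sqrt{1-t^2}} .
\end{equation}
Since $1/4\le F\le1/2$ on $[0,1]$, it follows that $F'(1-1/s)\asymp r\sqrt s$ for $s\ge\max\{2,r^2\}$.

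Suppose that $r^2\le n$. Then $\sum_{j<n}ja_j\le eF'(1-1/n)\le Cr\sqrt n$. Because $j(1-1/s)^{j-1}\le s$, for $s\ge n$ we obtain
\[
cr\sqrt s\le F'(1-1/s)\le Cr\sqrt n+s\sum_{j\ge n}a_j .
\]
Taking $s$ to be a large constant multiple of $n$ gives
\begin{equation}\label{cubetail}
\sum_{j\ge n}a_j\ge cr/\sqrt n .
\end{equation}

We now compare $\Psi$ with $I_Q$. Let $\varphi$ be the standard normal density and $q(x)=2\int_x^\infty\varphi$. The maximum of $\ell$ absolute standard normal variables has density $2\ell\varphi(x)(1-q(x))^{\ell-1}$. This is at most $Cr$. For $x\le r$, use $\varphi\le C(1+x)q$ and $\ell q(1-q)^{\ell-1}\le1$; for $x>r$, use $\ell\varphi(r)\le Cr$. Consequently
\begin{equation}\label{smooth}
\|\Psi-I_Q\|_2^2\le\|\Psi-I_Q\|_1\le Cr^2E|\sqrt d/R-1|\le Cr^2/\sqrt d .
\end{equation}
Let $\delta$ be a small absolute constant. If also $r^2\le\delta d/n$, then \eqref{cubetail}, \eqref{smooth} and the triangle inequality give $\sum_{j\ge n}c_j\ge cr/\sqrt n$. Only even degrees occur, since $\Psi$ is even.

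Fix $c_0$ so small that $\delta d/n\ge1$. Take the largest $\ell$ with $2\ell\le m$ and $r_\ell^2\le\min\{n,\delta d/n\}$; the value $\ell=1$ qualifies. Then $r^2\asymp\min\{\log m,n,d/n\}$, so $r/\sqrt n\asymp\beta_k$. \qed

\section{Proof of Theorem \ref{thm:const}}\label{app:const}

Independent directions with equal weights give $L_m\le1/(4N)$. For the converse, use the cube from \ref{app:lin}. By hypothesis, we can choose an even $n$ and an $\ell\le m/2$ such that
\[
k=o(n),\qquad n=o(r^2),\qquad r^2=o(\sqrt d).
\]
Since $\log B_j\asymp j\log d$ for $j\le\sqrt d$, we have $N\mu_n\le B_kB_n^{-1/2}\to0$.

For $0\le t\le1-1/n$, \eqref{plackett} gives $F'(t)\le Cr\sqrt n\,e^{-r^2(1-t)/4}$. Therefore
\[
\sum_{1\le j<n}a_j\le e\int_0^{1-1/n}F'(t)\,dt\le C\sqrt n/r\to0 .
\]
As $\sum_{j\ge1}a_j=1/4$, it follows from \eqref{smooth} that $\sum_{j\ge n}c_j\to1/4$. Now \eqref{master} gives $\liminf4NL_m\ge1$. \qed

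\section{Proof of Theorem \ref{thm:low}}\label{app:low}

We use a random polyhedron of the kind introduced by \citet{Naz}, together with a form of the van Trees inequality, cf.\ \citet{GL}.

Let $\omega(t)=\sigma\{u:u_1>t\}$. The substitution $1-u_1^2=(1-t^2)y$ gives
\[
\omega(t)=(1-t^2)^{(d-1)/2}I(t),\qquad I(t)=\text{const}\cdot\int_0^1\frac{y^{(d-3)/2}\,dy}{\sqrt{1-y+t^2y}}
\]
for $0\le t<1$. Here $I(0)=1/2$, $I(t)$ is decreasing, and $tI(t)$ is increasing.

Let $1/\eta\ge10$ be an integer and put $n=N/\eta^2$. Choose $t$ with $\omega(t)=\eta/N$, and put
\[
\Lambda_\eta=(d-1)\big((N/\eta)^{2/(d-1)}-1\big).
\]
Then $\Lambda_\eta\ge1$ and $t^2/(1-t^2)\le\Lambda_\eta/(d-1)$. Let $0<\eps\le1/\Lambda_\eta$ and $\rho^2=d\sqrt{1+\eps}$.

\emph{The random region.} Draw $\theta$ from a smooth density $\lambda$ on $[\eta(1-\eta),\eta]$ that depends only on $\eta$, vanishes at the endpoints, and has finite Fisher information $\mathcal I_\eta$. Given $\theta$, draw independent Bernoulli$(\theta)$ variables $\xi_1,\dots,\xi_n$. Independently, draw uniform directions $a_1,\dots,a_n$. Put
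\[
H_i=\{x:\ip{a_i}x>t\rho\},\qquad A=\R^d\setminus\bigcup_{i:\,\xi_i=1}H_i .
\]

Give the method all the $a_i$, and assume without loss that $\hat p\in[0,1]$. A ray can be answered by reading the $\xi_i$, in the order in which the ray enters the $H_i$, until a one appears. Let $J$ be the set of indices that are never read. At most $N$ ones are read, and each newly read variable is Bernoulli$(\theta)$. Hence
\begin{equation}\label{read}
E(n-|J|\mid\theta)\le N/\theta .
\end{equation}

\emph{The information inequality.} Put $s_i=(\xi_i-\theta)/(\theta(1-\theta))$ and
\[
S=\frac{\lambda'(\theta)}{\lambda(\theta)}+\sum_{i\notin J}s_i .
\]
Given $\theta$, the sum is a stopped martingale. By \eqref{read},
\[
ES^2\le\mathcal I_\eta+N\eta^{-2}(1-\eta)^{-3}.
\]
Integration by parts in $\theta$ shows that $p_A-\hat p$ is orthogonal to $\lambda'/\lambda+\sum_{i\le n}s_i$. The event $\{i\in J\}$ does not depend on $\xi_i$, and on that event neither does $\hat p$. Changing $\xi_i$ from zero to one lowers $p_A$ by $\gamma(D_i)$, where
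\[
D_i=H_i\setminus\bigcup_{l\ne i:\,\xi_l=1}H_l .
\]
Therefore
\begin{equation}\label{cov}
E(p_A-\hat p)S=-\sum_iE\,I_{\{i\in J\}}s_i(p_A-\hat p)=\sum_iE\,I_{\{i\in J\}}\gamma(D_i).
\end{equation}

Let $\mathbb B$ be the centered ball of radius $\rho$. Put $b=\gamma(H_i\cap\mathbb B)$, which is not random, and $Y_i=\gamma(D_i\cap\mathbb B)\le b$. A given point of $\mathbb B$ is removed by a given $H_l$ with probability at most $\eta\,\omega(t)=1/n$. So $EY_i\ge b(1-1/n)^{n-1}\ge b/e$. With \eqref{read}, the right side of \eqref{cov} is at least
\[
\sum_iEY_i-b\,E(n-|J|)\ge nb\Big(\frac1e-\frac\eta{1-\eta}\Big).
\]
Write $nb=\zeta/\eta$, so that $\zeta=E[\omega(t\rho/R);R\le\rho]/\omega(t)$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{vt}
M(N,d)\ge\frac{\zeta^2\big(e^{-1}-\eta/(1-\eta)\big)^2}{\eta^2\mathcal I_\eta+N(1-\eta)^{-3}} .
\end{equation}

\emph{The size of $\zeta$.} Since $tI(t)$ is increasing, Bernoulli's inequality yields
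\[
\frac{\omega(t\sqrt{1+\eps})}{\omega(t)}\ge\frac1{\sqrt{1+\eps}}\Big(1-\frac{\eps t^2}{1-t^2}\Big)^{(d-1)/2}\ge\frac{1-\eps\Lambda_\eta/2}{\sqrt{1+\eps}} .
\]
Restricting to $\rho^2/(1+\eps)\le R^2\le\rho^2$, we obtain
\[
\zeta\ge\frac{1-\eps\Lambda_\eta/2}{\sqrt{1+\eps}}\ P\big\{|\log R-s_0|\le\tfrac14\log(1+\eps)\big\}.
\]
With $\eta=1/10$ and $\eps=1/\Lambda$, \eqref{kappa} gives $\zeta\ge c\min\{1,\sqrt d/\Lambda\}$. This proves the first statement.

If $\log N=o(\sqrt d)$, then $\Lambda_\eta=o(\sqrt d)$ for fixed $\eta$. Choose $\eps$ with $\eps\Lambda_\eta\to0$ and $\eps\sqrt d\to\infty$. Then $\liminf\zeta\ge1$. Let $N\to\infty$ in \eqref{vt}, and then let $\eta\to0$. \qed

\section{Proof of Theorem \ref{thm:up}}\label{app:up}

The main step is to approximate all radial integrals by a small family. We smooth a convex function in a way that can be undone. This idea goes back to the use of parallel bodies by \citet{Dud} and \citet{Bron}. We then count Hermite coefficients, as in \citet{KOS}. A different approximation of convex functions under $\gamma$, by maxima of few affine functions, is given by \citet{Nad}.

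\begin{lemma}\label{lem:net}
For every integer $n\ge1$ there is a family $\mathcal N$ of polyhedra, with $\log|\mathcal N|\le2\binom{n+d}n\log3n$, such that every closed convex $A$ satisfies
\[
\min_{A'\in\mathcal N}\|f_A-f_{A'}\|_2^2\le C\Big(\frac d{n^2}+\frac1n\Big).
\]
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the class of functions
\[
g(x)=\max\Big\{0,\ \max_i(\ip{y_i}x-b_i)\Big\},
\]
with finitely many terms, $|y_i|\le1$ and $b_i\le1$. Every subgradient $y$ of $g$ at $x$ satisfies
\begin{equation}\label{subgrad}
|y|\le1,\qquad\ip xy\le g(x)+1 .
\end{equation}
Define the Moreau envelope $\tilde g(z)=\min_x\{g(x)+|z-x|^2/2\}$, and put $F_g=e^{-\tilde g}$. We use its standard properties. It is convex, with $0\preceq\nabla^2\tilde g\preceq I$ almost everywhere, and $\max\{0,g-1/2\}\le\tilde g\le g$. A point $x$ is the minimizer for $z$ exactly when $y=z-x$ is a subgradient at $x$, and then $\nabla\tilde g(z)=y$. In Steps 1 and 2, norms are taken with respect to $\gamma$.

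\emph{Step 1: the functions $F_g$ are smooth.} By \eqref{subgrad}, $|\nabla\tilde g|\le1$ and $\ip z{\nabla\tilde g(z)}\le\tilde g(z)+3/2$. Gaussian integration by parts gives
\[
\int e^{-2\tilde g}\Delta\tilde g\,d\gamma=\int e^{-2\tilde g}\big(2|\nabla\tilde g|^2+\ip z{\nabla\tilde g}\big)d\gamma\le\frac72 .
\]
Also
\[
\|\nabla^2F_g\|_{HS}^2\le|\nabla\tilde g|^4+e^{-2\tilde g}\|\nabla^2\tilde g\|_{HS}^2\le1+e^{-2\tilde g}\Delta\tilde g .
\]
So $\int\|\nabla^2F_g\|_{HS}^2\,d\gamma\le5$. This integral weights the Hermite part of degree $j$ by $j(j-1)$. Hence $F_g$ is within $3/n$ of its projection on the polynomials of degree at most $n$.

That projection lies in the unit ball of a space of dimension $D=\binom{n+d}n$, which is covered by $(3n)^D$ balls of radius $1/n$. So $\mathcal G$ splits into at most $(3n)^D$ groups, within each of which
\begin{equation}\label{group}
\|F_g-F_h\|_2\le8/n .
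\end{equation}

\emph{Step 2: the smoothing can be undone.} Let $g,h\in\mathcal G$. For $0<s\le1$ put $T_sx=x+s\nabla h(x)$. This map is a translation on each open piece on which $h$ is affine, and it is injective because $\nabla h$ is monotone. Hence it preserves the Lebesgue measure of sets. Where $h\le3$, \eqref{subgrad} shows that the normal density at $x$ is at most $e^{9/2}$ times the density at $T_sx$. So for measurable $\psi\ge0$,
\begin{equation}\label{transport}
\int_{\{h\le3\}}\psi(T_sx)\,d\gamma(x)\le e^{9/2}\int\psi\,d\gamma .
\end{equation}

We first show that
\begin{equation}\label{values}
\|\min\{g,2\}-\min\{h,2\}\|_2\le C\|F_g-F_h\|_2 .
\end{equation}
By symmetry, consider the points where $g(x)<\min\{h(x),2\}$. If $h(x)>3$, then $(F_g-F_h)(x)\ge e^{-2}-e^{-5/2}$. If $h(x)\le3$, put $y=\nabla h(x)$. Then $\tilde h(x+y)=h(x)+|y|^2/2$, while $\tilde g(x+y)\le g(x)+|y|^2/2$. Therefore
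\[
(F_g-F_h)(T_1x)\ge e^{-7/2}\big(h(x)-g(x)\big).
\]
Squaring, integrating and using \eqref{transport} proves \eqref{values}.

Next suppose that all the vectors $y_i$ defining $h$ have length one. We show that
\begin{equation}\label{zeros}
\gamma\{g=0<h\}\le C\|F_g-F_h\|_1 .
\end{equation}
If $g(x)=0$ and $h(x)>1$, then $(F_g-F_h)(x)\ge1-e^{-1/2}$. If $g(x)=0<h(x)\le1$, put $y=\nabla h(x)$, a unit vector. For every $w$,
\[
h(w)\ge sh(w)\ge sh(x)+s\ip y{w-x}.
\]
It follows that $\tilde h(x+sy)\ge sh(x)+s^2/2$, whereas $\tilde g(x+sy)\le s^2/2$. By \eqref{transport},
\[
\gamma\{g=0<h\le1\}\le C\gamma\{F_h<e^{-s^2/2}\le F_g\}.
\]
Integrating over the level $e^{-s^2/2}\in[e^{-1/2},1)$ proves \eqref{zeros}.

\emph{Step 3: radial integrals.} Write a polyhedron as $A=\bigcap_i\{\ip{a_i}x\le b_i\}$ with $|a_i|=1$. Separate the far faces from the near ones by setting
\[
h_A(x)=\max\Big\{0,\max_{b_i\ge1}\ip{a_i}x/b_i\Big\},\qquad g_A(x)=\max\Big\{0,\max_{b_i<1}(\ip{a_i}x-b_i)\Big\}.
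\]
Both functions belong to $\mathcal G$, and $A=\{h_A\le1\}\cap\{g_A=0\}$. The function $h_A$ is positively homogeneous. With $\psi(t)=P\{Rt\le1\}$, for two polyhedra $A$ and $A'$ we therefore have
\begin{equation}\label{split}
|f_A(u)-f_{A'}(u)|\le|\psi(h_A(u))-\psi(h_{A'}(u))|+P\{Ru\in\Xi\},
\end{equation}
where $\Xi=\{g_A=0\}\triangle\{g_{A'}=0\}$.

We claim that
\begin{equation}\label{radial}
|\psi(t)-\psi(t')|\le C\sqrt d\ E\big|\min\{Rt,2\}-\min\{Rt',2\}\big| .
\end{equation}
After differentiating in $t$ and putting $s=1/t$, it suffices to show that
\[
s\,\kappa(\log s)\le C\sqrt d\ E[R;R<2s].
\]
If $s\le\sqrt d$, then $\kappa\ge c\,\kappa(\log s)$ on $[\log s,\log s+1/\sqrt d]$ by \eqref{kappa}, and $1/\sqrt d<\log2$. This gives the inequality. If $s>\sqrt d$, then \eqref{kappa} bounds the left side by $Cd$, while $E[R;R<2s]\ge c\sqrt d$. This proves \eqref{radial}.

Suppose now that $h_A,h_{A'}$ lie in one group and $g_A,g_{A'}$ lie in one group. By \eqref{radial}, \eqref{values} and \eqref{group}, the first term in \eqref{split} has squared $L^2(\sigma)$ norm at most $Cd/n^2$. The second has squared norm at most $\gamma(\Xi)$, which is at most $C/n$ by \eqref{zeros} and \eqref{group}.

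Choose one polyhedron for each pair of groups that occurs. This gives $\mathcal N$ and proves the lemma for polyhedra. Any closed convex set is a decreasing limit of polyhedra, and their radial integrals converge pointwise, so the lemma holds in general.
\end{proof}

We can now prove the theorem. If $k\le2C_0\sqrt d$, the plain average of $f_A$ suffices. Otherwise take $n=\min\{d,\lfloor(k-1)/C_0\rfloor\}$ in Lemma \ref{lem:net}. Since $N\le3^d$, we have $k\le Cd$, and so $n\asymp k$. By \eqref{square},
\[
\binom{n+d}n\le2B_n\le B_{k-1}^{1/2}<\sqrt N .
\]
Also $N>B_{k-1}\ge2^{\sqrt d-1}$. Hence $N_1^{-1}\log|\mathcal N|\le C/d$.

For $A'\in\mathcal N$, let $e(A')=\|f_A-f_{A'}\|_2^2$, and let $\hat e(A')$ be its empirical version on the first $N_1$ directions. Since $e^{-y}\le1-y/2$ on $[0,1]$,
\[
E\exp\big\{N_1\big(e(A')/2-\hat e(A')\big)\big\}\le1 .
\]
Summing over $\mathcal N$ and applying Jensen's inequality gives
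\[
E\max_{A'}\big(e(A')/2-\hat e(A')\big)\le N_1^{-1}\log|\mathcal N| .
\]
The set $\hat A$ minimizes $\hat e$, so
\[
Ee(\hat A)\le2\min_{A'}e(A')+\frac{2\log|\mathcal N|}{N_1}\le C\Big(\frac d{n^2}+\frac1n+\frac1d\Big)\le\frac{Cd}{k^2}.
\]
Given the first $N_1$ directions, the estimator of \S\ref{sub:alg} has mean $p_A$ and variance at most $2e(\hat A)/N$. Taking expectations completes the proof. \qed

\end{document}
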